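\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[noadjust]{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\eop}{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Exact Limit of Lumped Disturbance Rejection by Linear Observers for Plants of Fixed Relative Degree, With Application to Buck Converters With ZIP Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parameter perturbations of power converters are often collected into matched and mismatched lumped disturbances, which an observer estimates and cancels. These disturbances depend on the control input, so the cancellation closes a loop. This paper determines how much uncertainty that loop can tolerate in multivariable plants of fixed relative degree. Firstly, a linear observer filter that tolerates a given compact set of high-frequency gains exists if and only if the set is \emph{nonseparating}: the open loop can be joined to perfect regulation by a path of static feedback relations that are nonsingular for every gain in the set. Secondly, under this condition the observer, engaged after a short delay, recovers the nominal error response of a nonlinear minimum-phase plant with smoothly varying parameters and unconstrained input. Thirdly, consider a compact family of linear plants whose gains depend nondegenerately on the parameters. Some linear time-invariant controller rejects smooth disturbances to any given accuracy on a neighborhood of the family if and only if the plants are minimum phase and their gains are nonseparating. Lastly, the condition is evaluated. Buck converter networks with ZIP loads tolerate every compact range of physical parameters when duty ratio limits are ignored. A ladder of $n\ge3$ multiport storage stages, measured only at its output, tolerates symmetric errors around scalar nominal values of relative size below $\sin(\pi/n)$, but not above. Measuring every second stage raises this tolerance to any value below one.
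\end{abstract}

\begin{IEEEkeywords}
Disturbance observer, mismatched disturbance, robust stability, simultaneous stabilization, DC-DC buck converter, ZIP load
\end{IEEEkeywords}

\section{Introduction}
\subsection{Literature review}
A converter in a DC microgrid must hold its output voltage although its source, filter and load are only roughly known. The load is usually modeled as a ZIP load, with constant impedance, constant current and constant power parts. The last part has a negative incremental conductance and can destabilize the circuit. Passivity based controllers for unknown ZIP loads are developed in \cite{cucuzzella}, and locally stable voltage feedback schemes with integral action are given in \cite{he2026}.

A different route is taken by He \emph{et al.} \cite{he2024} for a buck converter with a ZIP load and a power line. All parameter errors are moved into three lumped disturbances, one for each storage element. Each has its own observer, and the estimates are passed to an energy shaping controller. This is the standard procedure of disturbance observer based control \cite{li2014,chen2016,sariyildiz}. The stability proof in \cite{he2024} assumes that a linear exosystem generates the lumped disturbances. By definition, however, they are functions of the state and the duty ratio. The estimate therefore acts on the quantity being estimated, and that proof does not cover the resulting loop. Two questions arise. How much uncertainty can be lumped? What is gained by observing every storage element instead of the output alone? The first is listed as open in the survey \cite{chen2016}.

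For one input, the situation is well understood. Shim and Jo \cite{shimjo} give an almost necessary and sufficient stability condition for a given fast observer. For minimum-phase plants of known relative degree, the filter can be chosen to tolerate any compact interval of gains of one sign. Nonlinear versions that recover the nominal transient are proved in \cite{back2008,freidovich}, and mismatched uncertainty is treated with several time scales in \cite{chakrabortty}. Scalar gain and phase margin problems are solved by conformal mapping in \cite{khargonekar}.

For several inputs the gain is a matrix, and the available design conditions are sufficient ones. Linear families are studied in \cite{kwakernaak,wei}. The nonlinear designs \cite{back2009,wang2015} impose a sector or norm bound on the deviation from a nominal gain. A similar gap is familiar in integral control, where a determinant condition is necessary and an eigenvalue condition is sufficient \cite{morari}. As far as we know, the sets of gain matrices that some observer can tolerate have not been characterized.

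Such a characterization is a simultaneous stabilization problem with no bound on the controller order. For two plants, that problem is decided on the positive real axis by parity interlacing \cite{youla,vidyasagar}. For three plants, conditions on the real axis do not suffice \cite{blondel1994}, and no test by finitely many rational operations and sign checks exists \cite{blondel1993}. It turns out that the disturbance observer problem is decided on the real axis even for a continuum of multivariable plants.

\subsection{Contribution}
The results concern plants of fixed relative degree with unconstrained input.
\begin{enumerate}
\item[1)] A compact gain set is tolerated by some linear observer filter exactly when it is nonseparating (Proposition \ref{p:filter}). The condition is static, allows additional sensors, and is decidable for semialgebraic sets. For nonlinear minimum-phase plants it gives recovery of the nominal response from a prescribed compact set, without an exosystem (Proposition \ref{p:nonlinear}).
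\item[2)] No linear time-invariant (LTI) controller can pass this limit. For nondegenerate compact families of linear plants, minimum phase and nonseparation together are necessary and sufficient for arbitrarily accurate rejection on a neighborhood of the family (Proposition \ref{p:exact}). This is the main result.
\item[3)] The condition always holds for buck converter networks with ZIP loads when voltages and inductor currents are measured (Proposition \ref{p:buck}). For multiport cascades it gives an exact sensor placement rule and the threshold $\sin(\pi/n)$ (Proposition \ref{p:cascade}). No bounded filter order reaches all tolerable sets (Proposition \ref{p:spiral}).
\end{enumerate}

Three known ideas are used. Restriction to the real axis goes back to \cite{youla}. Thickening a polynomial path is the usual way to join two points of a complex domain by an analytic disc \cite{jarnicki}. The two time scale analysis follows \cite{back2008,freidovich}.

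Section \ref{s:model} formulates the problem. Section \ref{s:design} contains the design and the converse. Section \ref{s:cases} treats three classes of plants, and Section \ref{s:conclusion} concludes.

\section{System model and problem formulation}\label{s:model}
\subsection{System model}
The averaged model of $m$ buck converters with ZIP loads and power lines is
\begin{equation}\label{buck}
\left\{\begin{aligned}
L_1\dot i_1&=-ri_1+E\mu-v_c,\\
C\dot v_c&=i_1-R^{-1}v_c-\diag(v_c)^{-1}P-i_{\rm L}-\mathcal B i_2,\\
L_2\dot i_2&=\mathcal B^Tv_c-R_2i_2.
\end{aligned}\right.
\end{equation}
Here $i_1,v_c,\mu\in\R^m$ are the inductor currents, the positive capacitor voltages and the duty ratios. The line currents are $i_2$, and $\mathcal B$ is an incidence matrix. The load is described by $R,P,i_{\rm L}$, and $r$ is the filter resistance. The matrices $L_1,C$ are symmetric positive definite, so coupling is allowed, and $E,R,L_2,R_2$ are positive diagonal. The model of \cite{he2024} has $m=1$ and $\mathcal B=1$.

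The system \eqref{buck} is a special case of
\begin{equation}\label{plant}
\dot x=f(x,w)+g(x,w)u,\qquad y=h(x,w),\qquad e=\Pi y,\qquad \Pi=[I_m\ \ 0].
\end{equation}
The state lies in an open set $\mathcal X$, the input is $u\in\R^m$, and $y\in\R^q$, $q\ge m$, is measured. The first $m$ measurements form the regulation error $e$. The unknown signal $w$ collects parameters and external disturbances, and belongs to a given family $\mathbb W$ of smooth signals. All maps are smooth. We write $D=d/dt$ and use Euclidean and induced norms.

\subsection{Problem formulation}
Fix a desired convergence rate $\lambda>0$.

\begin{assumption}[Fixed relative degree]\label{a:degree}
There are integers $\nu_1,\dots,\nu_q\ge1$, with maximum $\nu$, such that the following holds. The vectors $\bar w=(w,\dots,w^{(\nu)})$ and $\dot{\bar w}$ remain in fixed compact sets for $w\in\mathbb W$. Along the solutions of \eqref{plant}, the derivatives $y_j^{(k)}$ with $k<\nu_j$ are smooth functions of $(x,\bar w)$, and
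\begin{equation}\label{io}
\alpha(D)y=a(x,\bar w)+H(x,\bar w)u,\qquad \alpha(s)=\diag\big((s+\lambda)^{\nu_j}\big),
\end{equation}
with smooth $a$ and $H$.
\end{assumption}

The $q\times m$ matrix $H$ is the high-frequency gain, and $G=\Pi H$ is its regulated part. For a constant nominal gain $H^0$, equation \eqref{io} reads
\begin{equation}\label{lumped}
\alpha(D)y=H^0u+d,\qquad d=a+(H-H^0)u .
\end{equation}
This $d$ is the lumped disturbance. In \eqref{buck}, its current components contain the matched perturbations. Its voltage components also contain the mismatched perturbations and their derivatives.

Let $\be=(e_j^{(k)})_{j\le m,\,k<\nu_j}$. The nominal response $\be^\circ$ is the corresponding vector for the solution of $(D+\lambda)^{\nu_j}e_j^\circ=0$, $j\le m$, with $\be^\circ(0)=\be(0)$. The aim is to keep $\be$ close to $\be^\circ$ for all $w\in\mathbb W$ and all $x(0)$ in a given compact set $\Omega_0\subset\mathcal X$.

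\begin{assumption}[Minimum phase]\label{a:phase}
There are a compact set $\Omega\subset\mathcal X$ and constants $\delta,c_0>0$, $\gamma\in(0,\lambda/2)$ with the following property. Take any $w\in\mathbb W$ and any solution on an interval $[0,T]$ with $x(0)\in\Omega_0$ and $|\be-\be^\circ|\le\delta$. Then $x$ remains in $\Omega$. If $w$ is constant, then also
\begin{equation}\label{inverse}
\|x-x_\star\|_T\le c_0(1+\|\be\|_T),\qquad \|\cdot\|_T:=\sup_{0\le t\le T}\mathrm e^{\gamma t}|\cdot| ,
\end{equation}
where $x_\star=x_\star(w)\in\Omega$ is an equilibrium with $e=0$ under some constant input.
\end{assumption}

This assumption is verified below for minimum-phase linear plants and for \eqref{buck}. Let $\HH$ be a compact set containing $H^0$ and all values $H(x,\bar w(t))$ with $x\in\Omega$, $w\in\mathbb W$, $t\ge0$.

\begin{definition}\label{d:path}
A real matrix $[U\ \ V]$, with blocks of sizes $m\times m$ and $m\times q$, is \emph{admissible} if $U+VH$ is invertible for every $H\in\HH$. The set $\HH$ is \emph{nonseparating} if a continuous path $[U(\tau)\ \ V(\tau)]$, $0\le\tau\le1$, of admissible matrices joins $[I\ \ 0]$ to $[0\ \ M\Pi]$ for some $M\in\R^{m\times m}$.
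\end{definition}

The matrix $[U\ \ V]$ represents the relation $Uu+V\alpha(D)y=0$, and admissibility says that this relation determines $u$. The path starts at the open loop $u=0$ and ends at the nominal error equation. Admissibility of its end point forces $M$ and all $G=\Pi H$ to be invertible. For $m=1$, nonseparation means that $G$ has a fixed sign.

\section{Observer design and stability analysis}\label{s:design}
The argument has three steps.
\begin{enumerate}
\item[(1)] The path of Definition \ref{d:path} is turned into a stable filter.
\item[(2)] The filter is realized as a disturbance observer for the nonlinear plant.
\item[(3)] A path is recovered from any LTI controller that rejects disturbances well enough.
\end{enumerate}

\subsection{Filter design}
\begin{proposition}\label{p:filter}
Let $\HH\subset\R^{q\times m}$ be compact, $H^0\in\HH$ and $G^0=\Pi H^0$. If $\HH$ is nonseparating, there is a stable real rational $m\times q$ matrix $Q$, with $Q(s)=O(s^{-\nu-1})$ at infinity, such that
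\begin{equation}\label{Qcond}
G^0Q(0)=\Pi,\qquad \det\big(I+Q(s)(H-H^0)\big)\ne0\quad\text{for }\re s\ge0,\ H\in\HH .
\end{equation}
Conversely, if a stable, strictly proper, real rational $Q$ satisfies \eqref{Qcond}, then $\HH$ is nonseparating.
\end{proposition}

{\it Proof:}
Since $\HH$ is compact, the admissible matrices form an open set. The Bernstein polynomials of a path converge to it uniformly and keep its end points. We may therefore take $U,V$ polynomial. After replacing $\tau$ by $\tau^{\nu+1}$, we also have $V(\tau)=O(\tau^{\nu+1})$ at zero. By compactness there is $\varepsilon>0$ such that $U(\tau)+V(\tau)H$ is invertible for all $H\in\HH$ and all complex $\tau$ in the rectangle
\begin{equation}\label{rect}
0\le\re\tau\le1,\qquad|\im\tau|\le\varepsilon .
\end{equation}
Choose an integer $N\ge4/\varepsilon$ and set
\begin{equation}\label{phi}
\phi(s)=\frac1N\sum_{k=1}^N\frac1{1+2^ks}.
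\end{equation}
For $\re p\ge0$ one has $0\le\re(1+p)^{-1}\le1$ and
\[
\big|\im(1+p)^{-1}\big|\le\frac{|p|}{1+|p|^2}\le\min\{|p|,|p|^{-1}\}.
\]
Summing two geometric series gives $|\im\phi(s)|\le4/N$ for $\re s\ge0$. Thus $\phi$ maps the whole closed right half-plane into \eqref{rect}, with $\phi(0)=1$ and $\phi(\infty)=0$.

Put $W_H(s)=U(\phi(s))+V(\phi(s))H$. This matrix is stable, is invertible for $\re s\ge0$, and equals $I$ at infinity. Hence
\begin{equation}\label{Q}
Q(s)=W_{H^0}(s)^{-1}V(\phi(s))
\end{equation}
is stable and is $O(s^{-\nu-1})$. Moreover $Q(0)=(MG^0)^{-1}M\Pi$ and $I+Q(H-H^0)=W_{H^0}^{-1}W_H$. This proves \eqref{Qcond}.

Conversely, let $s$ decrease along the real axis from $\infty$ to $0$. By \eqref{Qcond}, $G^0$ is invertible and $[I-Q(s)H^0\ \ Q(s)]$ is an admissible path from $[I\ \ 0]$ to $[0\ \ (G^0)^{-1}\Pi]$.
\eop

\subsection{Controller design and stability analysis}
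Write $Q(s)=C_Q(sI-A_Q)^{-1}B_Q$ with $A_Q$ Hurwitz, and let $b_j$ be the columns of $B_Q$. For a bandwidth $\ell\ge1$ and the delay $t_\ell=\ell^{-1/2}$, the controller is
\begin{equation}\label{controller}
\left\{\begin{aligned}
\dot z&=\ell A_Qz+\ell\sum_{j=1}^q(\ell A_Q+\lambda I)^{\nu_j}b_jy_j-\ell B_QH^0u,\\
u&=0\ \text{ for }t<t_\ell,\qquad u=-C_Qz\ \text{ for }t\ge t_\ell .
\end{aligned}\right.
\end{equation}
It realizes $u=-Q(s/\ell)d$ without differentiating a measurement. The delay keeps the initial peak of the observer away from the plant.

\begin{proposition}\label{p:nonlinear}
Let Assumptions \ref{a:degree} and \ref{a:phase} hold, let $\HH$ be nonseparating, and let $Q$ be given by Proposition \ref{p:filter}. There are $c,\ell_0$ such that, for $\ell\ge\ell_0$, $w\in\mathbb W$, $x(0)\in\Omega_0$ and $|z(0)|\le1$, the solution of \eqref{plant}, \eqref{controller} exists for all $t\ge0$ and satisfies
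\begin{equation}\label{recovery}
x(t)\in\Omega,\qquad|u(t)|\le c,\qquad|\be(t)-\be^\circ(t)|\le c\big(\ell^{-1/2}\mathrm e^{-\lambda t/2}+\ell^{-1}\big).
\end{equation}
If $w$ is constant, then $x\to x_\star$ exponentially, and $z$ tends to a limit that does not depend on the initial state.
\end{proposition}

{\it Proof:}
The letters $c,\gamma_1$ denote positive constants, which may change from line to line but do not depend on $\ell$, $w$ or the initial state. We work on the maximal interval $[0,T_*)$ on which the solution exists and $|\be-\be^\circ|<\delta$. There $x\in\Omega$ and $H\in\HH$.

\emph{Observer coordinates.} Define
\begin{equation}\label{zeta}
\zeta=z+\ell\sum_{j=1}^q\sum_{k=0}^{\nu_j-1}(\ell A_Q+\lambda I)^{\nu_j-1-k}\,b_j\,(D+\lambda)^ky_j .
\end{equation}
By Assumption \ref{a:degree}, $\zeta$ is continuous and $|\zeta(0)|\le c\ell^\nu$. Since $Q=O(s^{-\nu-1})$, we have $C_QA_Q^kB_Q=0$ for $k<\nu$, and so $C_Q\zeta=C_Qz$. Apply $D-\ell A_Q=(D+\lambda)-(\ell A_Q+\lambda I)$ to \eqref{zeta}. The inner sum telescopes, which leaves
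\begin{equation}\label{zetadot}
\dot\zeta=\ell(A_Q\zeta+B_Qd).
\end{equation}
For $t<t_\ell$, the disturbance $d=a$ and the quantity $\Pi\alpha(D)y=\Pi a$ are bounded. Hence $|\be-\be^\circ|\le ct_\ell$ there, and $T_*>t_\ell$ for large $\ell$. Also
\[
|\zeta(t_\ell)|\le c\ell^\nu\mathrm e^{-\gamma_1\sqrt\ell}+c\le c .
\]

\emph{Fast dynamics.} For $t\ge t_\ell$, equations \eqref{lumped} and \eqref{zetadot} give
\[
\dot\zeta=\ell\big(A(H)\zeta+B_Qa\big),\qquad A(H)=A_Q-B_Q(H-H^0)C_Q .
\]
Since $\det(sI-A(H))=\det(sI-A_Q)\det(I+Q(s)(H-H^0))$, the matrix $A(H)$ is Hurwitz on $\HH$. Let $\bar\zeta=-A(H)^{-1}B_Qa$, $\bar u=-C_Q\bar\zeta$ and $\tilde\zeta=\zeta-\bar\zeta$. Then $\bar u=-Q(0)(a+(H-H^0)\bar u)$. Multiplication by $G^0$ gives $\Pi a+G\bar u=0$. Therefore
\begin{equation}\label{error}
\dot{\tilde\zeta}=\ell A(H)\tilde\zeta-\dot{\bar\zeta},\qquad\Pi\alpha(D)y=-GC_Q\tilde\zeta .
\end{equation}
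From $\dot x=f+g\bar u-gC_Q\tilde\zeta$ we obtain
\begin{equation}\label{rates}
\|\dot H\|+|\dot{\bar\zeta}|\le c(\varrho+|\tilde\zeta|)
\end{equation}
with $\varrho=1$. For constant $w$, \eqref{rates} also holds with $\varrho=|x-x_\star|$. Indeed, $f+g\bar u=f-gG^{-1}\Pi a$ is then Lipschitz on $\Omega$ and vanishes at $x_\star$.

Let $X(H)$ solve $A(H)^TX+XA(H)=-I$. On the compact set $\HH$, the matrix $X$, its inverse and its derivative are bounded. The function $\mathcal V=\tilde\zeta^TX(H)\tilde\zeta$ thus satisfies
\[
\dot{\mathcal V}\le-\ell|\tilde\zeta|^2+c(\varrho+|\tilde\zeta|)(|\tilde\zeta|+|\tilde\zeta|^2).
\]
Fix a number $\mathcal V_0$, independent of $\ell$, above all possible values of $\mathcal V(t_\ell)$. For large $\ell$ we have $\dot{\mathcal V}<0$ whenever $\mathcal V=\mathcal V_0$. Hence $|\tilde\zeta|\le c$, and then $\dot{\mathcal V}\le-\frac\ell2|\tilde\zeta|^2+c\varrho|\tilde\zeta|$. The comparison lemma for $\sqrt{\mathcal V}$ yields
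\begin{equation}\label{fast}
|\tilde\zeta(t)|\le c\,\mathrm e^{-\gamma_1\ell(t-t_\ell)}+c\int_{t_\ell}^t\mathrm e^{-\gamma_1\ell(t-t')}\varrho(t')\,dt' .
\end{equation}

\emph{Slow dynamics.} Variation of constants in the error equation gives
\begin{equation}\label{slow}
|\be(t)-\be^\circ(t)|\le c\int_0^t\mathrm e^{-\lambda(t-t')/2}\,|\Pi\alpha(D)y(t')|\,dt' .
\end{equation}
The interval $[0,t_\ell]$ contributes at most $ct_\ell\mathrm e^{-\lambda t/2}$. By \eqref{error} and \eqref{fast} with $\varrho=1$, the rest contributes at most $c/\ell$. This proves \eqref{recovery} on $[0,T_*)$. For large $\ell$ it follows that $|\be-\be^\circ|\le\delta/2$ and that $(x,z)$ stays in a compact set. Hence $T_*=\infty$.

Finally, let $w$ be constant, and extend $\tilde\zeta$ by zero to $[0,t_\ell)$. Use \eqref{fast} with $\varrho=|x-x_\star|$, then \eqref{slow} and \eqref{inverse}. For every $T$,
\[
\|\tilde\zeta\|_T\le c+\frac c\ell\|x-x_\star\|_T,\qquad\|\be\|_T\le c+c\|\tilde\zeta\|_T,\qquad\|x-x_\star\|_T\le c+c\|\be\|_T .
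\]
For large $\ell$ these inequalities bound all three norms independently of $T$. Thus $x-x_\star$ and $\tilde\zeta$ decay exponentially. By \eqref{zeta}, $z-\tilde\zeta$ is a continuous function of $x$, which gives the claim about $z$.
\eop

\subsection{Further discussion: the exact limit for all LTI controllers}
Proposition \ref{p:filter} concerns one controller structure. We now allow every LTI controller. Consider the plants
\begin{equation}\label{linear}
\dot x=A_\theta x+B_\theta u+\omega,\qquad y=Sx,\qquad e=\Pi y .
\end{equation}
The matrices $A_\theta,B_\theta$ depend smoothly on a constant parameter $\theta$ in an open subset of a Euclidean space. The matrix $S$ has independent rows $S_j$. The disturbance $\omega$ enters every state equation, so it has matched and mismatched parts. We suppose that $S_jA_\theta^kB_\theta=0$ for all $\theta$ and $0\le k<\nu_j-1$. The gain $H_\theta$ then has rows $S_jA_\theta^{\nu_j-1}B_\theta$. The plant is minimum phase if
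\begin{equation}\label{rosen}
\begin{bmatrix}A_\theta-sI&B_\theta\\ \Pi S&0\end{bmatrix}\ \text{ is invertible for }\re s\ge0 .
\end{equation}

A \emph{test disturbance} is a smooth $\omega$ that vanishes for $t\le0$ and satisfies $|\omega^{(k)}(t)|\le1$ for $0\le k\le\nu+1$.

\begin{definition}\label{d:reject}
A parameter set \emph{admits robust rejection} if, for every $\varepsilon>0$, there is one finite-dimensional proper LTI controller from $y$ to $u$ with the following property. It internally stabilizes every plant of the set and, from zero initial state, gives $\sup_t|e(t)|\le\varepsilon$ for every test disturbance.
\end{definition}

\begin{assumption}[Nondegeneracy]\label{a:nondeg}
The parameter set $\Theta$ is nonempty and compact. For each $u\ne0$, the derivative of the map $\theta\mapsto H_\theta u\in\R^q$ is onto at every point of $\Theta$.
\end{assumption}

This assumption holds, for example, for the ladders of Section \ref{s:cases}, whose parameters are symmetric inductance and capacitance matrices.

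\begin{proposition}\label{p:exact}
Under Assumption \ref{a:nondeg}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] Some neighborhood of $\Theta$ admits robust rejection.
\item[(b)] Every plant in $\Theta$ is minimum phase, and $\HH=\{H_\theta:\theta\in\Theta\}$ is nonseparating.
\end{enumerate}
When they hold, the observer \eqref{controller} without the delay achieves (a).
\end{proposition}

{\it Proof:}
\emph{(b) implies (a).} The matrices $\Pi H_\theta$ are invertible, so each plant has a normal form \cite[Ch.~5]{isidori}. Its coordinates are $\xi=(S_jA_\theta^kx)_{j\le m,\,k<\nu_j}$ and $\eta$, with
\[
\dot\eta=A_0\eta+A_1\xi+A_2\omega .
\]
The matrix $A_0$ is Hurwitz by \eqref{rosen}, and the coordinates can be chosen locally continuous in $\theta$. Hence there is a compact neighborhood $\Theta'$ of $\Theta$ on which these zero dynamics are uniformly exponentially stable and the path for $\HH$ remains admissible.

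Let $\mathbb W$ consist of the signals $(\theta,\omega(\cdot-1))$, with $\theta\in\Theta'$ and $\omega$ a test disturbance. Let $\Omega_0$ be the unit ball. The difference $\be-\xi$ is linear in the disturbance and its derivatives. Assumptions \ref{a:degree} and \ref{a:phase} therefore hold, with $\Omega$ a large ball and $x_\star=0$, and Proposition \ref{p:nonlinear} applies.

For $\omega=0$ and large $\ell$, all solutions from a neighborhood of the origin tend to zero. The flow over $[0,t_\ell]$ is a linear isomorphism, so the closed loop with $u=-C_Qz$ is Hurwitz. From zero initial state, all signals vanish until $t=1\ge t_\ell$. The delay then has no effect, and $\be^\circ=0$. By \eqref{recovery} and time invariance, $\sup_t|e|\le c\ell^{-1/2}$ for every test disturbance.

\emph{(a) implies (b).} Let $\Theta'$ be a compact neighborhood as in (a), and take a controller of accuracy $\varepsilon$. Denote by $T_\theta(s)$ the closed-loop transfer matrix from $\omega$ to $e$. For each fixed $\sigma$ with $\re\sigma\ge0$,
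\begin{equation}\label{small}
\|T_\theta(\sigma)\|\le c(\sigma)\,\varepsilon,\qquad\theta\in\Theta',
\end{equation}
where $c(\sigma)$ does not depend on the controller. For $\re\sigma>0$, this follows by applying a fixed pulse whose Laplace transform is nonzero at $\sigma$, in each coordinate direction. For $\re\sigma=0$, apply a test disturbance that is eventually a sinusoid of frequency $|\sigma|$, or a constant if $\sigma=0$.

\emph{Step 1: minimum phase.} Suppose that the matrix in \eqref{rosen} has a nonzero left null vector $(p_1^*,p_2^*)$ at $\sigma$, where $\re\sigma\ge0$. Then $p_1\ne0$, because $S$ has independent rows, and
\[
(D-\sigma)p_1^*x=p_1^*\omega-p_2^*e .
\]
The closed loop has no pole at $\sigma$, so $p_2^*T_\theta(\sigma)=p_1^*$. This contradicts \eqref{small} for small $\varepsilon$.

\emph{Step 2: the gains are reproduced at finite real frequencies.} Let $\Lambda(s)=\diag(s^{\nu_j})$ and
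\[
\tilde H_\theta(s)=\Lambda(s)S(sI-A_\theta)^{-1}B_\theta .
\]
The rows of $\tilde H_\theta(s)$ are $S_jA_\theta^{\nu_j-1}(I-A_\theta/s)^{-1}B_\theta$. It is thus a smooth function of $(\theta,1/s)$ that equals $H_\theta$ at $1/s=0$. Apply the implicit function theorem, using Assumption \ref{a:nondeg}, at each point of the compact set $\Theta\times\{|u|=1\}$. A finite cover gives $s_0>\max_{\Theta'}\|A_\theta\|$ such that
\begin{equation}\label{cover}
\text{for all }s\ge s_0,\ H\in\HH,\ u\in\R^m\text{ there is }\theta\in\Theta'\text{ with }\tilde H_\theta(s)u=Hu .
\end{equation}
The number $s_0$ does not depend on the controller.

\emph{Step 3: the controller traces an admissible path.} Write the controller as $K_u(s)u+K_y(s)y=0$, with left coprime, stable, proper, real rational factors and $K_u(\infty)=I$. Put $\tilde K_y=K_y\Lambda^{-1}$ and $K=[K_u\ \ \tilde K_y]$. By the coprime factor test for internal stability \cite{vidyasagar}, the matrix
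\[
W_\theta(s)=K_u(s)+\tilde K_y(s)\tilde H_\theta(s),\qquad\theta\in\Theta',
\]
is invertible at each $s$ with $\re s>0$ that is not an eigenvalue of $A_\theta$. If $(K_u(s)+\tilde K_y(s)H)u=0$ with $s\ge s_0$ and $H\in\HH$, then \eqref{cover} gives $W_\theta(s)u=0$ for some $\theta\in\Theta'$. Hence $u=0$. So $K(s)$, $s\in[s_0,\infty]$, is an admissible path, and $K(\infty)=[I\ \ 0]$.

\emph{Step 4: the end of the path.} Let $\Lambda_e$ be the leading $m\times m$ block of $\Lambda$. Solving the loop equations gives
\[
T_\theta=\Lambda_e^{-1}\big(\Pi-\Pi\tilde H_\theta W_\theta^{-1}\tilde K_y\big)\,\Lambda S(sI-A_\theta)^{-1}.
\]
From now on all functions are evaluated at $s_0$. The factor $\Lambda S(s_0I-A_\theta)^{-1}$ has a right inverse that is bounded on $\Theta'$. Hence \eqref{small} implies
\begin{equation}\label{end}
\|\Pi-\Pi\tilde H_\theta W_\theta^{-1}\tilde K_y\|\le c\varepsilon,\qquad\theta\in\Theta',
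\end{equation}
with $c$ independent of the controller. For $c\varepsilon<1$, this shows that each $\Pi\tilde H_\theta$ is invertible. By \eqref{cover}, so is each $\Pi H$ with $H\in\HH$. Thus $[0\ \ \Pi]$ is admissible, and so is a ball around it whose radius depends only on $\HH$.

Fix one $\theta\in\Theta'$, and put $M=W_\theta(\Pi\tilde H_\theta)^{-1}$ and $[U\ \ V]=M^{-1}K(s_0)$. By \eqref{end}, $\|\Pi-V\|\le c\varepsilon$. Also $U+V\tilde H_\theta=\Pi\tilde H_\theta$, so $U=(\Pi-V)\tilde H_\theta=O(\varepsilon)$. For small $\varepsilon$, the segment from $[U\ \ V]$ to $[0\ \ \Pi]$ lies in the admissible ball. Multiplied by $M$, it continues the path of Step 3 to $[0\ \ M\Pi]$.
\eop

In summary, the design proceeds as follows.
\begin{enumerate}
\item[(1)] Choose $\lambda$, bound the high-frequency gains, and find an admissible path. If there is none, the uncertainty must be reduced, sensors must be added, or the LTI class must be left.
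\item[(2)] Approximate the path by a polynomial, and form $Q$ from \eqref{phi} and \eqref{Q}.
\item[(3)] Implement \eqref{controller} with a sufficiently large $\ell$.
\end{enumerate}

\begin{remark}
Suppose that $\HH$ is semialgebraic with rational coefficients. By quantifier elimination, so is the set of admissible matrices, and its connected components can be computed \cite{basu}. Only the two end points with $M=I$ and $M=\diag(-1,1,\dots,1)$ need to be tested. Nonseparation is therefore decidable.
\end{remark}

\begin{remark}
Proposition \ref{p:exact} also constrains the linearization of any smooth time-invariant controller whose operating point is the same for all the plants. It does not constrain time-varying controllers, or adaptive searches such as \cite{martensson}.
\end{remark}

\begin{remark}
The same condition governs slow observers, that is, integral control. Let $q=m$, and let $\HH$ be the set of DC gains of a compact family \eqref{linear} with Hurwitz $A_\theta$ and transfer matrices $\mathcal P_\theta$. Minimum phase is not required. If $\HH$ is nonseparating, use $u=-Q(s/\ell)(e-H^0u)$ with \emph{small} $\ell$. For $\re s\ge0$,
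\[
\|Q(s/\ell)(\mathcal P_\theta(s)-\mathcal P_\theta(0))\|\le\frac{c|s|}{1+|s|/\ell}\le c\ell .
\]
Hence \eqref{Qcond} gives stability and exact rejection of constant disturbances. Conversely, suppose that one strictly proper LTI controller does this for all static plants $e=Hu+\omega$, $H\in\HH$. Its coprime factors then satisfy $K_u(0)=0$ and trace an admissible path along the real axis. So when only the DC gains are known, nonseparation is the exact condition between the two tests of \cite{morari}.
\end{remark}

\section{Application results}\label{s:cases}
The three cases below are treated analytically. No simulation or experiment is reported.

\medskip
{\bf Case 1: buck converters with ZIP loads.} Take $u=\mu$ and $e=v_c-v_\star$ in \eqref{buck}, with a constant positive reference $v_\star$. As in the analysis of \cite{he2024}, the constraint $\mu\in[0,1]^m$ is not enforced.

\begin{proposition}\label{p:buck}
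Let the circuit parameters of \eqref{buck} vary smoothly in any compact set with the stated definiteness properties, with uniformly bounded derivatives up to order three. Let $\Omega_0$ be any compact set of states with positive voltages. Suppose that $v_c$ and $i_1$ are measured, or that $C$ is diagonal and only $v_c$ is measured. Then, for all sufficiently large $\lambda$, the hypotheses of Proposition \ref{p:nonlinear} hold. In particular, under \eqref{controller} with large $\ell$ the voltages stay positive, and for constant parameters $v_c\to v_\star$ exponentially from all of $\Omega_0$.
\end{proposition}

{\it Proof:}
The voltages have relative degree two and gain $G=C^{-1}L_1^{-1}E$. The currents have relative degree one and gain $L_1^{-1}E$. A product of two positive definite matrices has positive eigenvalues. If both signals are measured, use two consecutive segments, on which $U+VH$ equals
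\[
(1-\tau)I+\tau L_1^{-1}E\qquad\text{and}\qquad\big((1-\tau)I+\tau C^{-1}\big)L_1^{-1}E .
\]
These matrices are invertible. If $C$ is diagonal, then $G$ is similar to $L_1^{-1}(EC^{-1})$ and has positive eigenvalues. The single segment $[(1-\tau)I\ \ \tau I]$ then suffices.

It remains to check Assumption \ref{a:phase}. Let $2\underline v>0$ be a lower bound for all initial and reference voltages. Choose $\lambda$ so that $|\dot v_c(0)|\le\lambda\underline v$ for all initial states and parameters. For the nominal voltage $v^\circ=v_\star+e^\circ$ we have, componentwise,
\[
\dot v^\circ+\lambda v^\circ=\mathrm e^{-\lambda t}\big(\dot v_c(0)+\lambda v_c(0)\big)+(1-\mathrm e^{-\lambda t})\lambda v_\star\ge\lambda\underline v .
\]
Hence $v^\circ\ge\underline v$. Take $\delta=\underline v/2$. While $|\be-\be^\circ|\le\delta$, both $v_c$ and $\dot v_c$ are bounded and $v_c\ge\underline v/2$. The line equations are stable scalar filters, so $i_2$ is bounded. The capacitor equation expresses $i_1$ as a Lipschitz function of $(v_c,\dot v_c,i_2)$. This gives $\Omega$, which we enlarge to contain the equilibria. For constant parameters, the same two equations give \eqref{inverse} for any positive $\gamma$ below $\lambda/2$ and below the smallest possible line decay rate.
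\eop

The restriction $R^0P^0<v_cv_\star$ of \cite{he2024} is absent, and no excitation is needed. For one converter, conclusions of this type also follow from \cite{back2008,freidovich}. What matters here is that the circuit \eqref{buck} never reaches the limit of Section \ref{s:design}. Longer circuits do.

\medskip
{\bf Case 2: which storage elements must be observed.} Consider the cascade
\begin{equation}\label{cascade}
\dot x_k=G_kx_{k-1}+f_k(x_k,\dots,x_n),\qquad k=1,\dots,n,\qquad x_0=u,\quad e=x_n,
\end{equation}
with $x_k\in\R^m$. The gains $G_k$ range independently over compact sets of invertible matrices. The stages $k_1<\dots<k_p=n$ are measured, and $k_0=0$. Stage $k$ has relative degree $k$ and gain $G_k\cdots G_1$. Let $\mathcal F_j$ be the set of products $F_j=G_{k_j}\cdots G_{k_{j-1}+1}$ across the $j$th gap between sensors.

One observation will be used twice. If $q=m$, the kernels of a path as in Definition \ref{d:path} form a vector bundle over $[0,1]$. There is thus a continuous pair $(\xi(\tau),\eta(\tau))\ne0$ with $U\xi+V\eta=0$. It satisfies
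\begin{equation}\label{kernel}
\xi(0)=0,\qquad\eta(1)=0,\qquad\eta(\tau)\ne H\xi(\tau)\quad\text{for all }\tau\text{ and }H\in\HH .
\end{equation}
Indeed, $\eta=H\xi$ would give $(U+VH)\xi=0$, and so $\xi=\eta=0$.

\begin{proposition}\label{p:cascade}
The gain set of \eqref{cascade} is nonseparating if and only if each $\mathcal F_j$ is nonseparating. Suppose further that $m\ge2$ and $G_k=g_k(I+\Delta_k)$. Here $g_k>0$ is a fixed scalar, and $\Delta_k$ ranges over all symmetric matrices with $\|\Delta_k\|\le\rho_k<1$. Then the gain set is nonseparating if and only if
\begin{equation}\label{angle}
\sum_{k_{j-1}<k\le k_j}\arcsin\rho_k<\pi,\qquad j=1,\dots,p .
\end{equation}
\end{proposition}

{\it Proof:}
Split $[U\ \ V]$ into blocks $K_0=U,K_1,\dots,K_p$, where $K_j$ multiplies the gain of stage $k_j$. Then
\[
U+VH=K_0+K_1F_1+\dots+K_pF_p\cdots F_1 .
\]
Suppose that $[U_j\ \ V_j]$ is a path for $\mathcal F_j$ that ends at $[0\ \ M_j]$. For $j=1,\dots,p$ in turn, let $[K_{j-1}\ \ K_j]=M_1\cdots M_{j-1}[U_j\ \ V_j]$, with the other blocks zero. These pieces join to a path for the cascade.

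Conversely, take a path for the cascade and freeze all products except $F_j$. With $Z=F_{j-1}\cdots F_1$ we have $Z(U+VH)Z^{-1}=U_j+V_jF_j$, where
\[
U_j=Z\Big(\sum_{l<j}K_lF_l\cdots F_1\Big)Z^{-1},\qquad V_j=Z\sum_{l\ge j}K_lF_l\cdots F_{j+1},
\]
and empty products equal $I$. This is a path for $\mathcal F_j$ with the required end points.

For the second claim it suffices to treat one gap, whose stages we number $1,\dots,n$. The scalars $g_k$ can be absorbed into $V$, so let $g_k=1$. Put $\vartheta_k=\arcsin\rho_k$. Since $|G_k\xi-\xi|\le\rho_k|\xi|$, the matrix $G_k$ turns a vector by at most $\vartheta_k$. If $\sum\vartheta_k<\pi$, no product $F$ has an eigenvalue in $(-\infty,0]$. The segment $[(1-\tau)I\ \ \tau I]$ is then admissible.

Now let $\sum\vartheta_k\ge\pi$, and suppose that a path exists. By \eqref{kernel} and continuity, at some $\tau$ one has $|\eta|=|\xi|\prod_k\cos\vartheta_k$, and both vectors are nonzero. The angle between them is at most $\pi$. Since $m\ge2$, we can choose vectors $\xi_0=\xi,\xi_1,\dots,\xi_n=\eta$ in a plane such that $|\xi_k|=|\xi_{k-1}|\cos\vartheta_k$ and the angle between $\xi_{k-1}$ and $\xi_k$ is at most $\vartheta_k$. The cosine law gives
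\[
|\xi_k-\xi_{k-1}|^2\le(1-\cos^2\vartheta_k)|\xi_{k-1}|^2=\rho_k^2|\xi_{k-1}|^2 .
\]
Hence a scaled reflection $\Delta_k$, which is symmetric and has norm at most $\rho_k$, maps $\xi_{k-1}$ to $\xi_k-\xi_{k-1}$. The resulting product satisfies $F\xi=\eta$, contrary to \eqref{kernel}.
\eop

The sufficiency of \eqref{angle} is the classical turning angle argument \cite{gustafson}. The converse shows that the bound cannot be improved by any filter. As an example, take the multiport LC ladder
\begin{equation}\label{ladder}
\mathcal L_k\dot x_k=x_{k-1}-\mathcal R_kx_k-x_{k+1},\qquad x_0=u,\quad x_{n+1}=0,\quad e=x_n,
\end{equation}
with $m\ge2$, $n\ge3$, fixed matrices $\mathcal R_k$, and disturbances as in \eqref{linear}. The parameter $\theta$ consists of the symmetric storage matrices $\mathcal L_k$. They satisfy $(1-\rho)c_kI\le\mathcal L_k\le(1+\rho)c_kI$, with known $c_k>0$ and $\rho<1$.

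The gains $G_k=\mathcal L_k^{-1}$ range over the sets of Proposition \ref{p:cascade}, with $\rho_k=\rho$ and $g_k^{-1}=c_k(1-\rho^2)$. The ladder has no zeros. Assumption \ref{a:nondeg} holds because the derivative of $(G_k)_k\mapsto(G_k\cdots G_1u)_k$ is block triangular, and symmetric matrices map a nonzero vector onto all of $\R^m$. Moreover, a larger tolerance gives a neighborhood of the parameter set of a smaller one. Propositions \ref{p:exact} and \ref{p:cascade} therefore yield the following.
\begin{itemize}
\item If only $x_n$ is measured, the ladder admits robust rejection for $\rho<\sin(\pi/n)$ and does not admit it for $\rho>\sin(\pi/n)$. The threshold is about $87\%$ for three stages, about $71\%$ for four, and $50\%$ for six.
\item If $k_j-k_{j-1}\le2$ for all $j$, the ladder admits robust rejection for every $\rho<1$.
\end{itemize}
This answers the second question of the introduction. For one input, observing the internal storage elements does not enlarge the tolerable gain uncertainty. For coupled inputs and three or more stages, it can achieve what no LTI output feedback can.

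\medskip
{\bf Case 3: gains beyond norm and eigenvalue conditions.} A norm bound $\|MG-I\|<1$ with constant $M$ makes the straight path $[(1-\tau)I\ \ \tau M]$ admissible. So does the weaker requirement that $MG$ have no eigenvalue in $(-\infty,0]$. To see how much these conditions miss, let $m=q=2$ and identify $\R^2$ with $\mathbb C$. Let the gains act as multiplication by complex numbers, that is, as scalings and rotations.

\begin{proposition}\label{p:spiral}
A compact set $\HH\subset\mathbb C\setminus\{0\}$ is nonseparating if and only if $0$ and $\infty$ lie in the same component of its complement in the Riemann sphere. In particular, for each integer $J\ge3$ the spiral
\[
\HH_J=\{(1+t)\mathrm e^{2\pi\mathrm jJt}:0\le t\le1\}
\]
is nonseparating. It has no admissible straight path, and every strictly proper stable filter satisfying \eqref{Qcond} for it has order at least $J-1$.
\end{proposition}

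{\it Proof:}
Given an admissible path, \eqref{kernel} shows that $\chi=\eta/\xi$ runs from $\infty$ to $0$ and avoids $\HH$. Conversely, any such curve can be written as $-U/V$, with continuous complex scalars $(U,V)\ne0$ that start at $(1,0)$. These form an admissible path. The spiral is a simple arc, so its complement is connected.

Every curve $\chi$ for $\HH_J$ has a piece that crosses the annulus $1\le|\chi|\le2$ from one boundary circle to the other. On this piece, $\arg\chi-2\pi J(|\chi|-1)$ is never a multiple of $2\pi$. Thus $\arg\chi$ changes by more than $2\pi(J-1)$. It follows that $\im(\eta\bar\xi)$ has at least $2(J-1)$ zeros and is not identically zero.

Fix $b\ne0$. For a straight path we may take $\xi=-\tau Mb$ and $\eta=(1-\tau)b$. Then $\im(\eta\bar\xi)$ has degree at most two in $\tau$, which is impossible for $J\ge3$. For the path $[I-Q(s)H^0\ \ Q(s)]$ of a filter of order $n_Q$, take $\xi=-Q(s)b$ and $\eta=b+H^0\xi$. Then $\im(\eta\bar\xi)$ is a rational function of the real variable $s$ whose numerator has degree at most $2n_Q$. Hence $n_Q\ge J-1$.
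\eop

\section{Conclusion}\label{s:conclusion}
For plants of fixed relative degree, the gain uncertainty that a linear observer can treat as a lumped disturbance has been characterized by one path condition. The condition gives nominal response recovery for nonlinear minimum-phase plants with unconstrained input. For nondegenerate linear families, this condition and minimum phase describe exactly when an LTI controller can achieve robust rejection on a neighborhood. Buck converters with ZIP loads lie within the limit, whereas multiport ladders with three or more stages can require internal measurements.

Three problems remain open.
\begin{itemize}
\item The design may need a high order and a large bandwidth. The least possible values, and the effects of noise and sampling, have not been determined.
\item The input in \eqref{recovery} is bounded uniformly in $\ell$, but it need not respect given duty ratio limits.
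\item Parasitic elements that change the relative degree within the family are not covered.
\end{itemize}

\end{document}
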